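# Nadler chains and sharp selection theorems for Hölder and Lipschitz multivalued mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid schemes for generalized equilibrium problems follow a multivalued mapping by Nadler's lemma, which compares only consecutive points. We determine when all pairs of points can be compared at once. For $0<\alpha<1$, every $\alpha$-Hölder mapping from a metric space $(M,d)$ to the closed convex subsets of an arbitrary Banach space has an $\alpha$-Hölder selection if and only if $(M,d^\beta)$ has finite separation modulus for some $\beta>\alpha$. The same condition characterizes the existence of random selections, Hölder in mean, for closed-valued mappings into Hilbert spaces.

When the domain is a normed space of finite dimension $n\ge2$, we find for each bounded concave modulus the best modulus of a selection that holds for all convex-valued mappings and all Banach targets, up to absolute constants. For Lipschitz mappings on a Euclidean ball it has order $\sqrt n\,t\log(1/t)$ as $t\to0$. Finally, on any metric space, every selection estimate that holds for all Lipschitz convex-valued mappings into all Banach spaces is attained, within a factor $1+\varepsilon$, by averaging Nadler's construction along random chains.

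**Keywords:** multivalued mapping, Nadler's lemma, Michael's selection theorem, separation modulus, generalized equilibrium problem

## 1 Introduction

Throughout, $(M,d)$ is a metric space with at least two points, $B(x,r)$ is a closed ball, and $Y$ is a real Banach space. Multivalued mappings always have nonempty closed values. We write $\mathcal H$ for the Hausdorff distance and $CB(Y)$ for the nonempty closed bounded subsets of $Y$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(t)$ for $t>0$. A multivalued mapping $T$ from $M$ to $Y$ is *$\omega$-continuous* if
$$\mathcal H(T(x),T(y))\le\omega(d(x,y)),\quad\forall x,y\in M.$$
It is *$\mu$-Lipschitz* if $\omega(t)=\mu t$, and *$\alpha$-Hölder* with constant $\mu$ if $\omega(t)=\mu t^\alpha$.

A *selection* is a mapping $f$ with $f(x)\in T(x)$ for all $x$. We put
$$\Omega_f(t)=\sup\{\|f(x)-f(y)\|:d(x,y)\le t\}.$$
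Without convexity there may be no continuous selection. A *random selection* is a family of Bochner integrable random vectors $f(x)$, on one probability space, such that for each $x$ we have $f(x)\in T(x)$ almost surely. It is *$\alpha$-Hölder in mean* if $\mathbb E\|f(x)-f(y)\|\le Ld(x,y)^\alpha$ for some $L$.

In 2009, Ceng, Ansari and Yao [1] considered a Lipschitz mapping $T:C\to CB(H)$ on a convex subset of a Hilbert space, and the problem of finding $u\in C$ and $w\in T(u)$ with
$$\Phi(w,u,v)+\varphi(v)-\varphi(u)\ge0,\quad\forall v\in C.\tag{1.1}$$
In 2012, Kangtunyakarn [2] proposed a shrinking projection scheme for this problem. Both papers use Nadler's lemma [3] to choose
$$w_n\in T(x_n),\qquad\|w_{n+1}-w_n\|\le\Big(1+\frac1n\Big)\mathcal H(T(x_n),T(x_{n+1})).\tag{1.2}$$
This bounds $\|w_m-w_n\|$ by the length of the path from $x_n$ to $x_m$. In [2, (3.34)] that length is controlled by a geometric bound on the steps, which does not follow from the preceding fact that the steps tend to zero. The argument needs a bound in terms of $\|x_m-x_n\|$. We therefore ask on which domains, and with what loss, Nadler's lemma can be made to hold for all pairs at once.

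The qualitative answer for convex values is classical.

**Theorem 1.1.** *(See [4].) A lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.*

There is no quantitative version valid on all domains.

**Theorem 1.2.** *(See [5, 6].) If $Y$ is infinite-dimensional, no $\mathcal H$-Lipschitz rule assigns to each convex member of $CB(Y)$ one of its points.*

The standard positive results restrict the values. Lipschitz selections exist for convex values of bounded dimension [7, 8]. In a Hilbert space, the minimal-norm selection of a uniformly bounded Lipschitz convex-valued mapping is $\frac12$-Hölder [9]. On the side of the domain, İlter et al. [10] recently related Hölder selections of nonconvex mappings on subsets of the line to uniform disconnectedness. We keep the arbitrary Banach target of Theorem 1.1 and show that the following quantity governs the problem.

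**Definition 1.3.** An *$r$-rounding* of $M$ is a family $(\xi(x))_{x\in M}$ of countably valued random points of $M$, on one probability space, with $d(\xi(x),x)\le r$. The *separation modulus* $\sigma(M)=\sigma(M,d)$ is the infimum of the numbers $s$ such that, for every $r>0$, some $r$-rounding satisfies
$$\mathbb P(\xi(x)\ne\xi(y))\le s\,d(x,y)/r,\quad\forall x,y\in M.$$

Taking $r<d(x,y)/2$ shows that $\sigma(M)\ge\frac12$. Moving the rounded points into a subset $M'$ shows that $\sigma(M')\le2\sigma(M)$.

The level sets of $\xi$ form a random partition. For finite spaces, $\sigma$ is therefore within a factor $2$ of the usual separation modulus [11, 13]. For finite-dimensional normed spaces the two also agree up to absolute constants, by rounding to a locally finite net and using compactness. It is known that $\sigma(\ell_p^n)$ has order $n^{1/p}$ for $1\le p\le2$ [12], and that
$$c\sqrt n\le\sigma(X)\le Kn\tag{1.3}$$
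for every $n$-dimensional normed space $X$, with absolute constants $c,K>0$ [12, 13].

For a modulus $\omega$, put
$$\omega^\#(t)=t\int_t^\infty\frac{\omega(s)}{s^2}\,ds=\int_0^\infty\min\Big\{1,\frac ts\Big\}\,d\omega(s).\tag{1.4}$$
This function is nondecreasing, and $\omega^\#(\lambda t)\le\lambda\omega^\#(t)$ for $\lambda\ge1$.

We prove three results.

- Averaging Nadler's construction is an optimal selection method on every metric space, within the class of all Banach targets (Theorem 3.1).
- The $\alpha$-Hölder version of Theorem 1.1, $0<\alpha<1$, holds on $M$ exactly when $\sigma(M,d^\beta)<\infty$ for some $\beta>\alpha$ (Theorem 3.3).
- If $\sigma(M)$ and $\omega^\#$ are finite, every $\omega$-continuous convex-valued mapping has a selection with $\Omega_f(t)\le50\,\omega^\#(\sigma(M)t)$. For every bounded $\omega$ and every normed domain of finite dimension at least two, this is optimal up to an absolute constant (Theorems 3.2 and 3.4).

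Our convex-valued examples take values in spaces $\ell_1(I)$. We do not claim optimality for convex values in a Hilbert space.

Several ideas come from earlier work. The passage from random partitions to trees is due to Bartal [11]; see Gartland [15] for infinite spaces and powers of metrics. Lee and Naor [14] used random partitions to extend Lipschitz functions, and Fefferman and Shvartsman [8] used trees mapped into the domain to study selections. Related logarithmic obstructions in the plane appear in [17, 18]. The main new points here are the converse implications, the improvement of the exponent in Theorem 3.3, and a lower bound in which the loss from the dimension and the loss from the scales multiply.

## 2 Preliminaries

We write $e_i$ for the unit vectors of $\ell_1(I)$. A *probability vector* is a nonnegative element of norm one.

**Lemma 2.1.** *(See [3].) Let $U,V\subset Y$ be nonempty with $\mathcal H(U,V)\le\delta$, where $\delta>0$. For $u\in U$ and $\varepsilon>0$, some $v\in V$ satisfies $\|u-v\|\le(1+\varepsilon)\delta$.*

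**Definition 2.1.** Fix $o\in M$. A *chain* is a finite or infinite sequence $\gamma=(z_0=o,z_1,\dots)$ with distinct consecutive terms and finite length $\sum d(z_{i-1},z_i)$. It *leads to* $x$ if it ends at $x$ or converges to $x$.

Let $\mathcal V$ be the set of finite chains with at least one step. For a finite chain $v$, let $z(v)$ be its last term, and for $v\in\mathcal V$ let $\ell(v)$ be the length of its last step. Write $v\preceq\gamma$ if $\gamma$ begins with $v$, and put
$$J(\gamma)=\sum_{v\in\mathcal V,\ v\preceq\gamma}\ell(v)e_v\in\ell_1(\mathcal V).$$
Thus $\|J(\gamma)-J(\gamma')\|$ is the total length of the two chains after their longest common beginning.

A *random chain* $\Gamma$ is required to have its terms in a fixed countable set, measurable events $\{v\preceq\Gamma\}$, and finite expected length. Then $J(\Gamma)$ is Bochner integrable. We put
$$W(\Gamma,\Gamma')=\|\mathbb EJ(\Gamma)-\mathbb EJ(\Gamma')\|=\sum_{v\in\mathcal V}\ell(v)\,\big|\mathbb P(v\preceq\Gamma)-\mathbb P(v\preceq\Gamma')\big|.$$
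This is the usual formula for the transportation distance between two distributions on a tree.

**Lemma 2.2.** *Let $T$ be $1$-Lipschitz, $w_o\in T(o)$ and $\varepsilon>0$. There is a linear operator $A:\ell_1(\mathcal V)\to Y$ with $\|A\|\le1+\varepsilon$ such that $w_o+AJ(\gamma)\in T(x)$ whenever $\gamma$ leads to $x$.*

*Proof.* Assign $w_o$ to the chain $(o)$. Let $v^-$ be $v$ without its last term. By Lemma 2.1 and induction on the number of steps, choose $w(v)\in T(z(v))$ with
$$\|w(v)-w(v^-)\|\le(1+\varepsilon)\ell(v).$$
Put $Ae_v=(w(v)-w(v^-))/\ell(v)$. For finite chains the assertion follows by telescoping. For an infinite chain, $w_o+AJ(\gamma)$ is a limit of points of $T(z_m)$. Their distances from the closed set $T(x)$ are at most $d(z_m,x)\to0$. ∎

**Lemma 2.3.** *Let $U(x)$ be the closed convex hull of the vectors $J(\gamma)$, where $\gamma$ is finite and ends at $x$. Then $U$ is $1$-Lipschitz. Every element of $U(x)$ equals $\mathbb EJ(\Gamma)$ for a random chain $\Gamma$ leading to $x$.*

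*Proof.* Appending $y\ne x$ to a chain ending at $x$ changes $J$ by a vector of norm $d(x,y)$. Taking closed convex hulls does not increase Hausdorff distance. Hence $U$ is $1$-Lipschitz.

Let $a\in U(x)$. Put $p(v)=a_v/\ell(v)\ge0$ and $p((o))=1$. Let $u$ be a finite chain and $F$ a finite set of one-step extensions of $u$. Let $\mathcal V(u,F)$ consist of the proper extensions of $u$ that begin with no member of $F$. Then
$$p(u)\ge\sum_{v\in F}p(v),\qquad\Big(p(u)-\sum_{v\in F}p(v)\Big)d(z(u),x)\le\sum_{w\in\mathcal V(u,F)}a_w.\tag{2.1}$$
Indeed, these inequalities hold for $a=J(\gamma)$ by the triangle inequality, and they are preserved by convex combinations and limits.

Let $F$ exhaust the one-step extensions with $p(v)>0$. The last sum in (2.1) tends to zero. Hence $p(u)=\sum_{v^-=u}p(v)$ unless $z(u)=x$.

Construct $\Gamma$ by starting from $(o)$, passing from $u$ to a one-step extension $v$ with probability $p(v)/p(u)$, and stopping with the remaining probability. Then $\mathbb P(v\preceq\Gamma)=p(v)$, the expected length is $\|a\|$, and $\Gamma$ can stop only at $x$.

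Finally, sum the second inequality in (2.1), with $F=\emptyset$, over all $u$ with $m$ steps. The right side is a tail of $\sum_wa_w$, so
$$\mathbb E\big[d(z_m,x)\,\mathbf 1_{\{\Gamma\text{ is infinite}\}}\big]\to0.$$
By Fatou's lemma, an infinite $\Gamma$ almost surely has a subsequence converging to $x$. Since it has finite length, it converges to $x$. ∎

The next lemma is a form of the rounding of Kleinberg and Tardos.

**Lemma 2.4.** *(See [16].) Given probability vectors $p_x\in\ell_1(I)$, $x\in M$, there are random variables $\xi(x)$ with laws $p_x$, on one probability space, such that $\mathbb P(\xi(x)\ne\xi(y))\le\|p_x-p_y\|_1$.*

*Proof.* Take independent standard exponential variables $E_i$, $i\in I$, and let $\xi(x)$ minimize $E_i/p_x(i)$ over the support of $p_x$. For $i$ in both supports,
$$\mathbb P(\xi(x)=\xi(y)=i)=\Big(\sum_j\max\Big\{\frac{p_x(j)}{p_x(i)},\frac{p_y(j)}{p_y(i)}\Big\}\Big)^{-1}\ge\frac{\min\{p_x(i),p_y(i)\}}{\sum_j\max\{p_x(j),p_y(j)\}}.$$
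With $\delta=\|p_x-p_y\|_1$, the sum over $i$ is at least $(1-\delta/2)/(1+\delta/2)\ge1-\delta$. ∎

Now let $X\ne\{0\}$ be a finite-dimensional normed space. For a finite Borel measure $\nu$ on $X$, let $\tau_u\nu$ be its translate by $u$. Using the total variation norm, put
$$\Delta_\nu(t)=\sup_{\|u\|\le t}\|\nu-\tau_u\nu\|.$$
Let $h=h(X)$ be the infimum of the numbers $s$ for which some probability measure $q$ on $B(0,1)$ satisfies $\|q-\tau_uq\|\le s\|u\|$ for all $u$. A smooth density shows that $h<\infty$. The relation between such isoperimetric quantities and random partitions is studied in [13].

**Lemma 2.5.** *We have $\sigma(X)\le h$. Moreover, for $t>0$, every finite positive measure $\pi$ on $B(0,2ht)$ satisfies $\Delta_\pi(t)\ge\|\pi\|/6$.*

*Proof.* Fix $s>h$ and a corresponding $q$. Given $r>0$ and $0<\varepsilon<1$, divide $X$ into countably many Borel cells of diameter at most $\varepsilon r$, each with a marked point. Let $Z$ have law $q$, and let $p_x$ be the law of the marked point of the cell containing $x+(1-\varepsilon)rZ$. Then $p_x$ is supported in $B(x,r)$, and
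$$\|p_x-p_y\|_1\le\frac{s\|x-y\|}{(1-\varepsilon)r}.$$
Lemma 2.4 gives $\sigma(X)\le h$.

For the second assertion, assume $\|\pi\|=1$, and put $R=2ht$ and $\delta=\Delta_\pi(t)$. Let $q_R$ be the dilate of $q$ to $B(0,R)$. For $0<\|u\|\le t$ and $N=\lfloor t/\|u\|\rfloor$, apply the identity
$$1-\tau_u=\frac1N(1-\tau_{Nu})+\frac1N\sum_{j=0}^{N-1}(1-\tau_{ju})(1-\tau_u)$$
to $\pi*q_R$. In each product, let the first factor act on $\pi$ and the second on $q_R$. We obtain
$$\|(1-\tau_u)(\pi*q_R)\|\le\frac\delta N+\frac{\delta s\|u\|}R.$$
Dividing an arbitrary $u$ into $m$ equal parts and letting $m\to\infty$ gives
$$\|(1-\tau_u)(\pi*q_R)\|\le\delta\Big(\frac1t+\frac sR\Big)\|u\|.$$
Since $\pi*q_R$ is supported in $B(0,2R)$, rescaling yields $h\le\delta(4h+2s)$. Let $s\downarrow h$. ∎

We next prove a Hardy inequality for differences whose constant does not depend on the norm or the dimension. Its first step is the classical coarea argument; see [19].

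**Lemma 2.6.** *Let $\dim X\ge2$. Every finite positive measure $\nu$ on $X$ satisfies*
$$\int\min\Big\{1,\frac{ht}{\|x\|}\Big\}\,d\nu(x)\le400\,\Delta_\nu(t),\quad\forall t>0.$$

*Proof.* Put $\Delta=\Delta_\nu(t)$ and $I(s)=\int\min\{1,s/\|x\|\}\,d\nu$. We first show that
$$I(t)\le4\Delta.\tag{2.2}$$
By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $b_1,b_2$ and functionals $b_1^*,b_2^*$ of norm one with $b_i^*(b_j)=\delta_{ij}$. For $(i,j)\in\mathbb Z^2$, let $a(i,j)$ be the $\nu$-measure of the cell
$$\{x:\lfloor b_1^*(x)/t\rfloor=i,\ \lfloor b_2^*(x)/t\rfloor=j\}.$$
Translation by $tb_1$ and $tb_2$ shows that the absolute differences of $a$ over all edges of $\mathbb Z^2$ sum to at most $2\Delta$.

A finite set $E\subset\mathbb Z^2$ has at least two boundary edges in each row and each column that it meets. It therefore has at least $4|E|^{1/2}$ boundary edges. For $E_\lambda=\{a>\lambda\}$, it follows that
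$$\int_0^\infty|E_\lambda|^{1/2}\,d\lambda\le\Delta/2.$$

Let $m(i,j)$ be the least integer $m\ge1$ with $-m\le i,j<m$. On the corresponding cell, $\|x\|\ge(m-1)t$, so $\min\{1,t/\|x\|\}\le2/m$. Exactly $4m^2$ cells have $m(i,j)\le m$. Hence
$$\sum_{(i,j)\in E}\frac2{m(i,j)}\le\sum_{N=1}^{|E|}\frac4{\sqrt N}\le8|E|^{1/2}.$$
Apply this to $E_\lambda$ and integrate in $\lambda$ to obtain (2.2).

Now put $R=ht$ and define a partition of unity $(\chi_k)_{k\ge0}$ as follows. For $\|x\|\le R$, let $\chi_0=1$. For $2^jR\le\|x\|\le2^{j+1}R$, let $\chi_j$ decrease linearly in $\|x\|$ from $1$ to $0$, and let $\chi_{j+1}=1-\chi_j$. As an $\ell_1$-valued function of $s=\|x\|$, this partition has speed at most $4/s$. Treating $\|x\|\ge2t$ and $\|x\|<2t$ separately, we get
$$\sum_k|\chi_k(x)-\chi_k(x-u)|\le8\min\{1,t/\|x\|\},\quad\|u\|\le t.$$
Put $\nu_k=\chi_k\nu$. Since
$$\nu_k-\tau_u\nu_k=\chi_k(\cdot-u)(\nu-\tau_u\nu)+(\chi_k-\chi_k(\cdot-u))\nu,$$
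inequality (2.2) gives
$$\sum_k\|\nu_k-\tau_u\nu_k\|\le\Delta+8I(t)\le33\Delta,\quad\|u\|\le t.\tag{2.3}$$

Let $\pi_k$ be the image of $\nu_k$ under $x\mapsto2^{-k}x$, and put $\pi=\sum_k2^{-k}\pi_k$. This measure is supported in $B(0,2R)$, and
$$\|\pi\|=\int\sum_k2^{-k}\chi_k\,d\nu\ge\tfrac12I(R).$$
Also,
$$\|\pi_k-\tau_u\pi_k\|=\|\nu_k-\tau_{2^ku}\nu_k\|\le2^k\|\nu_k-\tau_u\nu_k\|.$$
By (2.3), $\Delta_\pi(t)\le33\Delta$. Lemma 2.5 now gives $I(R)\le396\Delta$. ∎

Lemma 2.6 fails on the line, as Lebesgue measure on $[-1,1]$ shows when $t\to0$.

## 3 Main results

Our first theorem is an exact criterion. With $\rho=Ld$, it describes the domains on which a Lipschitz version of Theorem 1.1 holds. Other moduli are covered by replacing $d$ with the metric $\omega\circ d$.

**Theorem 3.1.** *For a function $\rho:M\times M\to[0,\infty]$, the following are equivalent.*

(i) *For every $\varepsilon>0$, every $1$-Lipschitz convex-valued mapping from $M$ to any Banach space has a selection with $\|f(x)-f(y)\|\le(1+\varepsilon)\rho(x,y)$ for all $x,y$.*

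(ii) *For every $\varepsilon>0$, there are random chains $\Gamma_x$ leading to $x$ with $W(\Gamma_x,\Gamma_y)\le(1+\varepsilon)\rho(x,y)$ for all $x,y$.*

*Proof.* Assume (ii), take $A$ from Lemma 2.2, and put
$$f(x)=\mathbb E[w_o+AJ(\Gamma_x)].$$
This point lies in the closed convex set $T(x)$, and $\|f(x)-f(y)\|\le(1+\varepsilon)^2\rho(x,y)$. Since $\varepsilon$ is arbitrary, (i) follows.

Conversely, apply (i) to the mapping $U$ of Lemma 2.3, and write the resulting selection as $f(x)=\mathbb EJ(\Gamma_x)$. ∎

**Theorem 3.2.** *Let $\sigma=\sigma(M)$ be finite, and let $\omega$ be a modulus with $\omega^\#$ finite. Let $T$ be an $\omega$-continuous mapping from $M$ to $Y$, and let $o\in M$ and $w_o\in T(o)$. Then $T$ has a random selection with $f(o)=w_o$ and*
$$\mathbb E\|f(x)-f(y)\|\le50\,\omega^\#(\sigma d(x,y)),\quad\forall x,y\in M.\tag{3.1}$$
*If the values of $T$ are convex, $f$ can be chosen nonrandom.*

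*Proof.* We measure chains in the metric $\omega\circ d$, for which $T$ is $1$-Lipschitz. Put $s=1.01\sigma$.

For $k\in\mathbb Z$ with $2^k<\sup\omega$, define $r_k$ by $\omega(r_k)=2^k$, and take an $r_k$-rounding $\xi_k$ with separation constant $s$. Put $z_k(x)=o$ if $\xi_k(x)=\xi_k(o)$, and $z_k(x)=\xi_k(x)$ otherwise. For the remaining $k$, put $z_k\equiv o$ and $r_k=\infty$. In all cases $z_k(o)=o$ and
$$\omega(d(z_k(x),x))\le2^{k+1}.\tag{3.2}$$

For finite $r_k$, the interval $(r_{k-1},r_k]$ has $d\omega$-measure $2^{k-1}$. Hence, with $t=d(x,y)$, formula (1.4) gives
$$\sum_k2^k\,\mathbb P(z_k(x)\ne z_k(y))\le\sum_k2^k\min\Big\{1,\frac{st}{r_k}\Big\}\le2\omega^\#(st).\tag{3.3}$$
Take $y=o$. By the Borel–Cantelli lemma, almost surely $z_k(x)=o$ for all large $k$. List the points $z_k(x)$ in decreasing order of $k$ and delete consecutive repetitions. By (3.2), the step from $z_{k+1}(x)$ to $z_k(x)$ has length at most $6\cdot2^k$, so we obtain a chain $\Gamma_x$ leading to $x$.

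If $k$ is the largest index with $z_k(x)\ne z_k(y)$, each of $\Gamma_x,\Gamma_y$ has length at most $12\cdot2^k$ after their common beginning. By (3.3),
$$\mathbb E\|J(\Gamma_x)-J(\Gamma_y)\|\le48\,\omega^\#(st).$$
Since $\Gamma_o=(o)$, all expected lengths are finite.

Apply Lemma 2.2 with $\varepsilon=0.01$ and put $f(x)=w_o+AJ(\Gamma_x)$. As $48(1.01)^2<50$, (3.1) holds. For convex values, replace $f(x)$ by its expectation. ∎

**Theorem 3.3.** *Let $0<\alpha<1$. The following are equivalent.*

(a) *Every $\alpha$-Hölder convex-valued mapping from $M$ to any Banach space has an $\alpha$-Hölder selection.*

(b) *Every $\alpha$-Hölder multivalued mapping from $M$ to any Banach space has a random selection that is $\alpha$-Hölder in mean.*

(c) *Statement (b) holds for all Hilbert targets.*

(d) *$\sigma(M,d^\beta)<\infty$ for some $\beta\in(\alpha,1]$.*

*If $M$ is bounded, it suffices to consider mappings with bounded values in (a)–(c).*

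*Proof.* Theorem 3.2, applied to $d^\beta$ and $\omega(t)=\mu t^{\alpha/\beta}$, shows that (d) implies (b). Statement (b) contains (c), and gives (a) by taking expectations. We show that each of (a) and (c) implies (d).

*Step 1: two test mappings.* For $k\in\mathbb Z$ and $r=2^k$, let $K_k(x)\subset\ell_1(M)$ consist of the vectors
$$(1-\lambda)e_z+\lambda e_{z'},\qquad0\le\lambda\le1,\quad d(x,z')\le\lambda r,\quad d(x,z)\le(1+\lambda)r.$$
If $r>\operatorname{diam}M$, put instead $K_k(x)=\{e_o\}$. In both cases $K_k(x)$ consists of probability vectors with at most two atoms, supported in $B(x,2^{k+1})$. Also $e_o\in K_k(o)$.

With $t=d(x,y)$, we claim that in $\ell_1(M)$
$$\mathcal H(K_k(x),K_k(y))\le2\min\{1,t/r\}.\tag{3.4}$$
We may assume $t<r\le\operatorname{diam}M$. Given a vector as above, put $\lambda'=\lambda+t/r$. If $\lambda'\le1$, replace $\lambda$ by $\lambda'$. Otherwise take $(2-\lambda')e_{z'}+(\lambda'-1)e_y$. In each case the new vector lies in $K_k(y)$, at distance at most $2t/r$ from the old one. This proves (3.4).

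Let $K_k^1(x)$ be the closed convex hull of $K_k(x)$ in $\ell_1(M)$, and let $K_k^2(x)$ be its closure in $\ell_2(M)$. Differences of vectors with at most two atoms satisfy
$$\|\cdot\|_2\le\|\cdot\|_1\le2\|\cdot\|_2.\tag{3.5}$$
Thus both sets consist of probability vectors supported in $B(x,2^{k+1})$, both satisfy (3.4), and the elements of $K_k^2(x)$ have at most two atoms. For $q=1,2$, define
$$T_q(x)=\big\{(2^{k\alpha}(p_k-e_o))_{k\in\mathbb Z}\in\ell_q(\mathbb Z\times M):p_k\in K_k^q(x)\text{ for all }k\big\}.$$
These sets are closed, $T_1(x)$ is convex, and $0\in T_q(o)$. Since
$$\sum_k2^{k\alpha}\min\{1,2^{-k}t\}\le C_\alpha t^\alpha,$$
inequality (3.4) shows that all $T_q(x)$ are nonempty and that $T_q$ is $\alpha$-Hölder. Its values are bounded when $M$ is bounded.

*Step 2: roundings at every scale.* Under (a), let $p_{k,x}$ be the probability vectors given by a Hölder selection of $T_1$. Under (c), let them be the expectations of the probability vectors given by a random selection of $T_2$ that is Hölder in mean. These expectations are probability vectors, because a Bochner integrable vector almost surely uses a fixed countable set of coordinates. In either case, for some $L\ge1$,
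$$\Big(\sum_k2^{2k\alpha}\|p_{k,x}-p_{k,y}\|_1^2\Big)^{1/2}\le Ld(x,y)^\alpha.$$
In the second case this uses (3.5) and Minkowski's inequality. By Lemma 2.4, there are $2^{k+1}$-roundings $\xi_k$ with
$$\Big(\sum_k2^{2k\alpha}\,\mathbb P(\xi_k(x)\ne\xi_k(y))^2\Big)^{1/2}\le Ld(x,y)^\alpha.\tag{3.6}$$

*Step 3: improving the exponent.* Choose an integer $N\ge100L^2$ so large that
$$\beta:=\alpha+\frac1{N+2}\le1,$$
and put $\Lambda=2^{N+2}$. For $s=2^j$, let $\eta_s=\xi_\kappa$, where $\kappa$ is chosen independently and uniformly from $\{j,\dots,j+N-1\}$. This mapping moves points by at most $\Lambda s/4$.

Suppose $d(x,y)\le s$. For $k\ge j$, the points $\xi_k(x),\xi_k(y)$ are at distance at most $5\cdot2^k$. By (3.6) and the Cauchy–Schwarz inequality,
$$\mathbb E\,d(\eta_s(x),\eta_s(y))^\alpha\le\frac{5L}{\sqrt N}\,d(x,y)^\alpha\le\frac12d(x,y)^\alpha.\tag{3.7}$$
Moreover, $d(\eta_s(x),\eta_s(y))\le\Lambda s$ always holds.

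Fix $k$ and put $s_i=2^k\Lambda^{-i}$. Using independent copies of the factors, define
$$\zeta_m=\xi_k\circ\eta_{s_1}\circ\cdots\circ\eta_{s_m},\qquad\zeta_0=\xi_k.$$
If $d(x,y)\le s_m$, we may apply (3.7) at each of the $m$ stages, and then (3.6). This gives
$$\mathbb P(\zeta_m(x)\ne\zeta_m(y))\le L\,2^{-k\alpha}2^{-m}s_m^\alpha=L\Lambda^{-m\beta}.\tag{3.8}$$

The factors with indices $i>m$ move a point by at most $\sum_{i>m}\Lambda s_i/4\le s_m/3$ in total. Conditioning on these factors and using (3.8), we obtain
$$\mathbb P(\zeta_{m+1}(x)\ne\zeta_m(x))\le L\Lambda^{-m\beta}.$$
Hence, for each $x$, the sequence $\zeta_m(x)$ is almost surely eventually constant. Call its final value $\zeta(x)$, and put $\zeta(x)=x$ on the exceptional event. Then $\zeta$ is a $3\cdot2^k$-rounding. The same conditioning gives
$$\mathbb P(\zeta(x)\ne\zeta(y))\le L\Lambda^{-m\beta}\quad\text{whenever }d(x,y)\le s_m/3.$$
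Taking the largest such $m\ge0$, we conclude that
$$\mathbb P(\zeta(x)\ne\zeta(y))\le L\big(3\Lambda\,2^{-k}d(x,y)\big)^\beta.$$
This bound is trivial when $d(x,y)>s_0/3$. Since $k$ is arbitrary, (d) follows. ∎

We now show that Theorem 3.2 is sharp for every norm and every bounded modulus.

**Theorem 3.4.** *Let $X$ be a normed space with $2\le\dim X<\infty$, and let $\omega$ be a bounded modulus. There is an $\omega$-continuous mapping $T:X\to CB(\ell_1(X))$ with convex values such that every continuous selection satisfies*
$$\Omega_f(t)\ge\frac1{1600}\,\omega^\#(\sigma(X)t),\quad\forall t>0.\tag{3.9}$$
*More generally, let $S=\sup\omega$. Every continuous selection of the restriction of $T$ to a ball of radius $2R$ satisfies*
$$\Omega_f(t)\ge\frac1{1600}\,\omega^\#(\sigma(X)t)-\frac{S\,h(X)}R\,t,\quad0<t\le R.\tag{3.10}$$

*Proof.* Regard elements of $\ell_1(X)$ as atomic measures, and put
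$$G(x)=\{a\in\ell_1(X):a\ge0,\ \|a\|\le2S,\ a(B(x,s))\ge\omega(s)\text{ for all }s\ge0\}.$$
This set is closed, bounded and convex, and it contains $Se_x$.

Let $a\in G(x)$ and $t=\|x-y\|$. Put $\theta=\omega(t)/S$ and
$$a'=(1-\theta)a+2S\theta e_y.$$
Then $\|a'\|\le2S$ and $\|a-a'\|\le4\omega(t)$. For $s<t$, we have $a'(B(y,s))\ge2\omega(t)\ge\omega(s)$. For $s\ge t$, the inclusion $B(x,s-t)\subset B(y,s)$ and the subadditivity of $\omega$ give
$$a'(B(y,s))\ge(1-\theta)(\omega(s)-\omega(t))+2\omega(t)\ge\omega(s).$$
Thus $a'\in G(y)$, and $T=\frac14G$ is $\omega$-continuous.

Let $f$ be a continuous selection of $T$ on $B(x_0,2R)$, and put $g=4f$ and $h=h(X)$. Choose a probability measure $\psi$ on $B(x_0,R)$ with $\|\psi-\tau_u\psi\|\le2h\|u\|/R$. For Borel sets $E$, define
$$\nu(E)=\int g(x)(x+E)\,d\psi(x).$$
The integrand is measurable, because continuity places the supports of all $g(x)$ in one countable set. We have $\nu(B(0,s))\ge\omega(s)$ for all $s$. Therefore
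$$\int\min\Big\{1,\frac{ht}{\|z\|}\Big\}\,d\nu(z)=ht\int_{ht}^\infty\frac{\nu(B(0,s))}{s^2}\,ds\ge\omega^\#(ht).\tag{3.11}$$

For $\|u\|\le t\le R$,
$$(\tau_u\nu)(E)=\int g(x+u)(x+E)\,d(\tau_{-u}\psi)(x).$$
First replace $g(x+u)$ by $g(x)$, and then $\tau_{-u}\psi$ by $\psi$. Since $\|g(x)\|\le2S$, this gives
$$\Delta_\nu(t)\le4\Omega_f(t)+4Sht/R.$$
By (3.11) and Lemma 2.6,
$$\omega^\#(ht)\le1600\big(\Omega_f(t)+Sht/R\big).$$
Since $\sigma(X)\le h$, (3.10) follows. Letting $R\to\infty$ proves (3.9). ∎

**Remark 3.5.** By Theorem 3.3, the exponents $\alpha\in(0,1)$ for which the Hölder version of Theorem 1.1 holds on $M$ form an open interval $(0,\beta_M)$, possibly empty. Thus validity for one exponent below $1$ implies validity for a larger one.

## 4 Application

We now specialize to convex domains, which are the domains of problem (1.1).

**Corollary 4.1.** *Let $C$ be a bounded convex set with nonempty interior in a finite-dimensional normed space $X$. Put $D=\operatorname{diam}C$ and $\sigma=\sigma(X)$. Consider convex-valued mappings from $C$ to arbitrary Banach spaces.*

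(i) *Every $1$-Lipschitz mapping has a selection, through any prescribed point of its graph, with*
$$\Omega_f(t)\le100\,\sigma t\log(eD/t),\quad0<t\le D.$$
*If $\dim X\ge2$, there is such a mapping, with bounded values, all of whose selections satisfy*
$$\liminf_{t\to0}\frac{\Omega_f(t)}{t\log(1/t)}\ge\frac\sigma{1600}.$$

(ii) *For $0<\alpha<1$, every $\alpha$-Hölder mapping with constant $1$ has an $\alpha$-Hölder selection with constant $100\sigma^\alpha/(1-\alpha)$. If $\dim X\ge2$, no constant smaller than $\sigma^\alpha/(1600(1-\alpha))$ suffices for all such mappings.*

*Proof.* For $\omega(t)=\min\{t,D\}$, we have $\omega^\#(t)=t\log(eD/t)$ when $t\le D$. For $\omega(t)=t^\alpha$, we have $\omega^\#(t)=t^\alpha/(1-\alpha)$. Since $\sigma(C)\le2\sigma$ and $2\sigma\ge1$, Theorem 3.2 gives the upper bounds.

For the lower bounds, apply (3.10) on a ball inside $C$, with $\omega(t)=\min\{t,1\}$ or $\omega(t)=\min\{t^\alpha,1\}$. As $t\to0$, $\omega^\#(t)$ is asymptotic to $t\log(1/t)$ or $t^\alpha/(1-\alpha)$, respectively, so the linear error term is negligible. For a discontinuous selection, $\Omega_f$ is bounded away from zero and the assertions are immediate. ∎

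**Corollary 4.2.** *Let $0<\alpha<1$. A convex subset $C$ of a normed space, with at least two points, satisfies the conditions of Theorem 3.3 if and only if its affine hull is finite-dimensional.*

*Proof.* In finite dimension, (d) holds with $\beta=1$.

Conversely, suppose (d) holds. Every subset of $(C,d^\beta)$ has separation modulus at most $2\sigma(C,d^\beta)$. By Theorem 3.2, one Hölder selection constant serves all subsets of $C$. If $C$ were infinite-dimensional, it would contain simplices of every dimension. This contradicts Corollary 4.1(ii) and (1.3). ∎

Finally, we replace (1.2) by a selection in the shrinking projection method [2, 20]. Theorem 1.1 would already give convergence of $w_n$. The additional information is the error bound.

**Theorem 4.3.** *Let $C$ be a bounded closed convex subset of a Hilbert space, of finite dimension $m\ge1$ and diameter $D$. Let $T:C\to CB(Y)$ be $\mu$-Lipschitz with convex values, and let $x_1\in C$ and $w_1\in T(x_1)$. There is a selection $f$ with $f(x_1)=w_1$ and the following properties.*

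*Let $C=C_1\supset C_2\supset\cdots$ be nonempty closed convex sets, and put $x_n=P_{C_n}x_1$ and $w_n=f(x_n)$, where $P_{C_n}$ is the metric projection. Then $x_n\to x^*$ and $w_n\to w^*\in T(x^*)$. With an absolute constant $K$,*
$$\|w_n-w^*\|\le K\mu\sqrt m\,\|x_n-x^*\|\log\frac{eD}{\|x_n-x^*\|},\tag{4.1}$$
*where the right side is zero if $x_n=x^*$.*

*Suppose also that $\varphi:C\to\mathbb R$ is lower semicontinuous and that $\Phi:Y\times C\times C\to\mathbb R$ is jointly upper semicontinuous in its first two variables. If $\inf r_n>0$, and the points $u_n\in C$ satisfy $\|u_n-x_n\|\to0$ and*
$$\Phi(w_n,u_n,v)+\varphi(v)-\varphi(u_n)+\frac1{r_n}\langle u_n-x_n,v-u_n\rangle\ge0,\quad\forall v\in C,\tag{4.2}$$
*then $(x^*,w^*)$ solves (1.1).*

*Proof.* Take $f$ from Corollary 4.1(i), after scaling, and recall that $\sigma(\ell_2^m)$ has order $\sqrt m$. For $k\ge n$ we have $x_k\in C_n$, so
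$$\|x_k-x_n\|^2\le\|x_k-x_1\|^2-\|x_n-x_1\|^2.$$
The numbers $\|x_n-x_1\|$ are nondecreasing and bounded. Hence $x_n$ converges to some $x^*\in C$. With $w^*=f(x^*)$, the bound on $\Omega_f$ gives (4.1).

Under the additional assumptions, $u_n\to x^*$ and the last term in (4.2) tends to zero. Taking upper limits in (4.2) gives (1.1). ∎
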